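# Lumping Categorical Covariates: a Sharp Factor Two in Fixed-Design Squared Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse categorical covariate is often regularised by merging levels and refitting the model by least squares. We determine how much accuracy this can cost. In fixed-design additive regression with bounded effects and bounded noise variance, every estimator can be converted into a randomised lumping whose refit has at most $\sqrt2$ times its root mean squared error, plus a remainder that does not depend on the number of levels. The constant is optimal. For a single covariate the optimal remainder has order $n^{-1/3}+\sqrt{q/n}$, where $q$ is the required lump size. Up to a logarithm, the same bound is attained in polynomial time when one covariate is lumped, its levels may be merged freely, and the noise is sub-Gaussian. Further regressors, including continuous ones, are allowed if they vary within levels. Out of sample, for one covariate and bounded outcomes, the factor two in squared error persists when the level frequencies are known. When they are unknown, a small squared error $r$ becomes one of order $r\log(1/r)$ in the worst case.

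## 1 Introduction

When a categorical covariate has many rare levels, giving each its own coefficient fits mostly noise. One remedy is to shrink the coefficients, by ridge regression, random effects or empirical Bayes. Another is to *lump*: merge levels until each group is large enough, and run an ordinary regression on the groups. Lumping gives a small model that is easy to report. It is much less clear what it does to accuracy.

Koning [Kon26] chooses the lumps by maximising empirical entropy or mutual information, subject to a minimum of $q$ observations per lump. His simulations show that this can improve on the unlumped model. He warns that using the outcome may overfit, and leaves open how to take continuous covariates into account. This raises the question that we answer here: how accurate can a lumped model be, compared with any other way of using the same data?

There is a large literature on fusing levels by penalisation [BR09; GT10]. Stokell, Shah and Tibshirani [SST21] recover the least-squares fit on the true groups when the effects form well-separated clusters. Behdin et al. [Beh+26] bound the prediction error in terms of the sparsity and clustering of a comparison vector. For variable selection, Belloni and Chernozhukov [BC13] give conditions under which refitting preserves the convergence rate of the lasso. We know of no earlier result that compares lumping with an arbitrary estimator, or that identifies the constant in such a comparison.

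The difficulty is that the refit uses the data that chose the lumps. Suppose each level has one observation, a fair coin. The estimator $\frac12+a(Y-\frac12)$ is nearly perfect for small $a>0$. Lumping the levels on which it agrees and refitting returns $Y$ itself, so all of the regularisation is undone.

We show that the loss can always be held to a factor two in fixed-design squared error, up to a remainder. Take one covariate with effects in $[0,1]$ and uncorrelated noise of variance at most one, and write $R$ for root mean squared error. For every estimator $f$ there is a randomised lumping, with at least $q$ observations per lump, whose refit $Z$ satisfies

$$R(Z)\le\sqrt2\,R(f)+6n^{-1/3}+3\sqrt{q/n}.$$

This holds for all effects at once, with no clustering assumption and for any number of levels. The constant $\sqrt2$ and the orders of both remainder terms are optimal. The inequality extends to several covariates and arbitrary linear regressors. For one lumped covariate and sub-Gaussian noise, a quadratic program attains it up to a logarithm in the remainder. Continuous regressors are allowed there too, provided they vary within levels.

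Several ingredients have precedents. Drawing from a posterior instead of averaging doubles the squared error [Cov68; BM18], and a factor two separates keep-or-kill rules from linear shrinkage [DJ94]. The functional that we minimise is that of $Q$-aggregation [DRZ12], with an estimator in place of the data. Without other regressors, lumped fits are the predictors that are perfectly calibrated on the sample. Fractional relaxations of that set, and their rounding, have been studied for $\ell_1$ distance [Bła+23; QZ24]; see also [Qia26]. Our relaxation adapts theirs to squared error, unequal counts and additional regressors.

Section 2 sets up the model. Section 3 proves the general inequality and its sharpness, and section 4 gives the polynomial-time algorithm. Section 5 treats prediction on new data, and section 6 compares the method with entropy-based lumping.

## 2 Theoretical Background

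Throughout, logarithms are natural, $C$ is an absolute constant that may change between occurrences, and $1\le q\le n$. We put

$$K=\lfloor n^{1/3}\rfloor\ge n^{1/3}/2,\qquad G=\{0,1/K,\dots,1\}.$$

### 2.1 Lumping

**Definition 2.1** ([Kon26]). A *lumping* of a finite level set $L$ is a partition of $L$. Its parts are *lumps*. It meets the *threshold* $q$ if each lump contains at least $q$ observations.

The threshold is cheap to enforce on a real-valued function of the levels.

**Lemma 2.2.** *Let $w$ be a probability vector on $L$, let $0<\tau\le1$ and let $\beta:L\to[0,1]$. One can find in polynomial time a function $\beta'=\varphi\circ\beta$ that takes each of its values on a set of weight at least $\tau$ and satisfies $\sum_xw_x(\beta_x-\beta'_x)^2\le\tau$.*

*Proof.* Scan the distinct values of $\beta$ in increasing order, and close a block as soon as its weight reaches $\tau$. Let $t_1<\dots<t_k$ be the values at which blocks close, and put $t_0=0$ and $t_{k+1}=1$. Send block $i$ to $t_i$, and any leftover values to $t_k$. In block $i$ a weight below $\tau$ moves, by at most $t_i-t_{i-1}$. The leftover has weight below $\tau$ and moves by at most $t_{k+1}-t_k$. The cost is at most $\tau\sum_i(t_i-t_{i-1})^2\le\tau$. $\square$

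The *random rounding* of $a\in[0,1]$ is the random variable with mean $a$ supported on the endpoints of a grid interval of $G$ containing $a$. It lies within $1/K$ of $a$ and has variance at most $1/(4K^2)$.

### 2.2 The Regression Model

There are $n$ observations of $d$ categorical covariates. Until section 5 the design is fixed and every level is observed. We identify a function on the levels of a covariate with the vector in $\mathbb R^n$ of its values at the observations. The model is

$$Y=\mu+\varepsilon,\qquad\mu=\theta^{(1)}+\dots+\theta^{(d)}+g.\tag{2.1}$$

Here $\theta^{(k)}$ is a function of the $k$th covariate with values in $[0,1]$. The vector $g$ lies in a known subspace $W$ of dimension $p\ge0$, the *context*, which is spanned by the regressors that are not being lumped. The $\varepsilon_j$ are centred and uncorrelated, with variance at most one. Other known bounds reduce to these by shifting and rescaling $Y$.

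We write $|v|$ for the Euclidean norm, and use the normalised forms $\langle u,v\rangle=u^\top v/n$ and $\|v\|^2=\langle v,v\rangle$. The *risk* of an estimator $f$ of $\mu$ is

$$R(f)=\big(\mathbb E\|f-\mu\|^2\big)^{1/2}.$$

**Definition 2.3.** Let $\Lambda$ consist of one lumping of each covariate, and let $V_\Lambda$ be the span of the indicators of its lumps. The *refit* $Z_\Lambda$ is the orthogonal projection of $Y$ on $V_\Lambda+W$. A *lumping rule* chooses $\Lambda$ from the data, possibly at random, and returns $Z=Z_\Lambda$. Its risk averages over this randomness too.

We call the noise *sub-Gaussian* if the $\varepsilon_j$ are independent and $\mathbb Ee^{s\varepsilon_j}\le e^{s^2/2}$ for all $s$. This includes standard normal noise and independent outcomes in $[0,1]$. It implies $\mathbb E\varepsilon_j^4\le16$ and

$$\mathbb P(|v^\top\varepsilon|>t|v|)\le2e^{-t^2/2}.\tag{2.2}$$

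We also use Chernoff's bound: a binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$.

### 2.3 Randomised Selection

Replacing a point by its nearest neighbour in a finite set can quadruple its squared distance to another member of the set. A suitable random choice only doubles it.

**Lemma 2.4.** *Let $f$ be a point of an inner product space, and let $\mathcal P$ be a convex set of distributions on a finite subset of that space. Let $\nu\in\mathcal P$ minimise*

$$\Phi(\nu)=\mathbb E_{Z\sim\nu}\|Z-f\|^2+\|\mathbb E_{Z\sim\nu}Z-f\|^2.$$

*Then for every $\nu'\in\mathcal P$ and independent $Z\sim\nu$, $Z'\sim\nu'$,*

$$\mathbb E\|Z-Z'\|^2\le2\,\mathbb E\|f-Z'\|^2.$$

*Proof.* Translate so that $f=0$. The right derivative of $\Phi((1-t)\nu+t\nu')$ at $t=0$ is non-negative, so

$$\mathbb E\|Z'\|^2-\mathbb E\|Z\|^2+2\langle\mathbb EZ,\mathbb EZ'-\mathbb EZ\rangle\ge0.$$

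Hence

$$\mathbb E\|Z-Z'\|^2=\mathbb E\|Z\|^2-2\langle\mathbb EZ,\mathbb EZ'\rangle+\mathbb E\|Z'\|^2\le2\,\mathbb E\|Z'\|^2-2\|\mathbb EZ\|^2.\qquad\square$$

## 3 The General Problem

### 3.1 Problem Formalisation

**Problem 3.1.** Given an estimator $f$, called the *pilot*, find a lumping rule that meets the threshold $q$ and whose risk is comparable to $R(f)$ for every $\mu$ in the model.

Nothing is assumed about the pilot. It may use all of the data and any prior knowledge. The rules in this section and the next see only the data and the vector $f\in\mathbb R^n$.

### 3.2 Upper Bound

Someone who knew the effects could lump well, by grouping levels with similar effects. We cannot identify that lumping. However, lemma 2.4 competes with all lumpings at once, so we do not need to.

**Lemma 3.2.** *Fix the data, the value of the pilot, and any non-empty family $\mathcal A$ of lumpings. There is a distribution on $\mathcal A$, not depending on $\mu$, whose refit $Z$ satisfies*

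$$\big(\mathbb E\|Z-\mu\|^2\big)^{1/2}\le\sqrt2\,\|f-\mu\|+(1+\sqrt2)\min_{\Lambda\in\mathcal A}\|Z_\Lambda-\mu\|$$

*for every $\mu$. The same holds in any other known inner product norm.*

*Proof.* Apply lemma 2.4 to all distributions on $\{Z_\Lambda:\Lambda\in\mathcal A\}$, with $\nu'$ the point mass at $Z_\Lambda$. By Minkowski's inequality, the left side is at most $\sqrt2\|f-Z_\Lambda\|+\|Z_\Lambda-\mu\|$. Now use $\|f-Z_\Lambda\|\le\|f-\mu\|+\|Z_\Lambda-\mu\|$. $\square$

The family $\mathcal A$ may impose any restrictions, including the ordinal and preference constraints of [Kon26]. When levels may be merged freely, the last term is always small.

**Theorem 3.3.** *In model (2.1), for every pilot $f$ there is a lumping rule that meets the threshold $q$, uses at most $K+1$ lumps per covariate, and satisfies*

$$R(Z)\le\sqrt2\,R(f)+6\sqrt d\,n^{-1/3}+3\sqrt{p/n}+3d\sqrt{q/n}$$

*for all effects, all $g\in W$ and all noise distributions allowed by the model.*

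*Proof.* Use the rule of lemma 3.2, with $\mathcal A$ the lumpings that meet the threshold and have at most $K+1$ lumps per covariate.

Round all effects randomly and independently. At each observation the $d$ rounding errors are independent and centred. So some outcome $\beta^{(1)},\dots,\beta^{(d)}$ of the rounding has

$$\Big\|\sum_k(\beta^{(k)}-\theta^{(k)})\Big\|\le\frac{\sqrt d}{2K}.$$

Apply lemma 2.2 to each $\beta^{(k)}$, with the observed level frequencies as weights and $\tau=q/n$. The level sets of the resulting functions form a lumping $\Lambda\in\mathcal A$ that does not depend on the noise. The space $V_\Lambda+W$ has dimension at most $dK+1+p$, and its distance from $\mu$ is at most $\sqrt d/(2K)+d\sqrt{q/n}$. Therefore

$$R(Z_\Lambda)\le\frac{\sqrt d}{2K}+d\sqrt{\frac qn}+\sqrt{\frac{dK+1+p}n}\le(1+\sqrt2)\sqrt d\,n^{-1/3}+\sqrt{\frac pn}+d\sqrt{\frac qn}.$$

Take root mean squares over the data in lemma 3.2, and use $(1+\sqrt2)^2<6$. $\square$

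### 3.3 Characterisation

**Theorem 3.4.** *Let $d=1$ and $p=0$.*

1. *Suppose each level has two independent binary observations. There is a pilot $f$ with $1/32\le R(f)^2\le1/16$ for all effects, such that every lumping rule has $R(Z)^2\ge2R(f)^2$ for some effects.*
2. *If $n$ is a cube, there are a design and effects for which, under standard normal noise, every lumping rule has $R(Z)^2\ge n^{-2/3}/7$.*
3. *If $2\le q\le n/2$, there are a design and effects for which every rule meeting the threshold has $R(Z)^2\ge q/(4n)$.*

In parts 2 and 3 the effects are fixed in advance, so a constant pilot has risk zero. Thus neither the constant $\sqrt2$ nor the order of either remainder term can be improved.

*Proof.* For part 1, draw the effects $\theta_x$ independently and uniformly from $[0,1]$. Let $u$ be the vector of level means minus $\frac12$. The posterior mean of $\theta$ is $f=\frac12+\frac u2$, which is Laplace's rule of succession. Its squared error at a level with effect $\theta_x$ has mean $\frac1{32}+\frac18(\theta_x-\frac12)^2$. This lies in $[\frac1{32},\frac1{16}]$ and has prior mean $\frac1{24}$.

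Every refit has the form $Z=\frac12+\Pi u$ for an orthogonal projection $\Pi$. Since $2\Pi-I$ is an isometry,

$$\|Z-f\|=\tfrac12\|(2\Pi-I)u\|=\tfrac12\|u\|,$$

whichever lumping was chosen. Each $u_x$ is uniform on $\{-\frac12,0,\frac12\}$, so $\mathbb E\|Z-f\|^2=\frac1{24}$. Because $f$ is the posterior mean,

$$\mathbb E\|Z-\theta\|^2=\mathbb E\|Z-f\|^2+\mathbb E\|f-\theta\|^2=\tfrac1{12}.$$

So $R(Z)^2-2R(f)^2$ has prior mean zero and is non-negative somewhere.

For part 2, take $m=n^{1/3}$ levels with $m^2$ observations each, and $\theta_x=x/m$ for $x=1,\dots,m$. Whatever its fitted value, a lump of $k\ge2$ levels contributes at least $k(k^2-1)/12\ge k/4$ to $|Z-\mu|^2$. A level left alone contributes $\xi_x^2$, where $\xi_x$ is its standardised mean noise. Hence

$$|Z-\mu|^2\ge\sum_x\min(\xi_x^2,\tfrac14).$$

Each term has mean at least $\frac14\mathbb P(|\xi_x|\ge\frac12)>\frac17$.

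For part 3, take two levels with $q-1$ and $n-q+1$ observations and effects $0$ and $1$. They must be merged. With $a=(q-1)/n$, every constant is at squared distance at least $a(1-a)\ge q/(4n)$ from $\mu$. $\square$

## 4 The Computational Problem

The rule of theorem 3.3 optimises over exponentially many lumpings. We now give a polynomial-time rule for one covariate whose levels may be merged freely. Write $\theta=\theta^{(1)}$, let $n_x$ be the count of level $x\in L$, and let $A$ be the projection that averages within levels. We assume that the context varies within levels: for a known $\kappa\in(0,1]$,

$$\|(I-A)h\|\ge\kappa\|h\|\qquad\text{for all }h\in W.\tag{4.1}$$

This condition involves only the design. Without context, $\kappa=1$.

### 4.1 Algorithm

Let $\hat g\in W$ minimise $\|(I-A)(Y-h)\|$ over $h\in W$. Put

$$Y'=Y-\hat g,\qquad y=AY',\qquad b=A(f-\hat g).$$

Thus $y_x$ is the adjusted mean of level $x$, and $b_x$ is the pilot's estimate of its effect. Choose an integer $\rho$ between $5\kappa^{-1}\sqrt{\log2n}$ and twice that number. Choose an orthogonal basis $h_1,\dots,h_p$ of $W$ with $\frac12\le\|h_i\|\le1$. For $c=1,2,4,\dots$, let $S_c=\{x:c\le n_x<2c\}$.

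We give each level $x$ a probability distribution $\pi(x,\cdot)$ on $G$, with mean $\bar\pi_x$. Define

$$M_{c,z}=\sum_{x\in S_c}n_x\pi(x,z),\qquad D_{c,z}=\sum_{x\in S_c}n_x\pi(x,z)(y_x-z).$$

The program is

$$\begin{aligned}
\text{Minimise}\quad&\sum_x\frac{n_x}n\Big(\sum_z\pi(x,z)(z-b_x)^2+(\bar\pi_x-b_x)^2\Big)\\
\text{Subject to}\quad&\text{(a)}\quad\pi(x,z)=0\ \text{ if }|y_x-z|>\rho/\sqrt{n_x}+1/K,\\
&\text{(b)}\quad|D_{c,z}|\le\rho(s+M_{c,z}/s)+M_{c,z}/K\ \text{ for all }c,z\text{ and }s=1,\dots,n,\\
&\text{(c)}\quad|\langle h_i,Y'-\bar\pi\rangle|\le\rho/\lfloor\sqrt n\rfloor\ \text{ for }i=1,\dots,p.
\end{aligned}\tag{4.2}$$

Constraint (b) says that the levels sent to $z$ have mean outcome close to $z$. This is what stops the refit from undoing the regularisation.

**Algorithm 4.1** Lumping from a Pilot

1. Solve (4.2). If it is infeasible, return a single lump.
2. Draw $\beta_x\sim\pi(x,\cdot)$ independently for each level $x$.
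3. Apply lemma 2.2 to $\beta$, with $w_x=n_x/n$ and $\tau=q/n$.
4. Return the level sets of $\beta'$.

**Theorem 4.1.** *In model (2.1), let $d=1$, let the noise be sub-Gaussian, and assume (4.1). On rational input, algorithm 4.1 runs in expected polynomial time. It returns at most $K+1$ lumps, meets the threshold $q$, and for every pilot satisfies*

$$R(Z)\le\sqrt2\,R(f)+\frac C{\kappa^2}\left(\frac{\log2n}{n^{1/3}}+\sqrt{\frac{p\log2n}n}+\sqrt{\frac qn}\right).$$

### 4.2 Feasibility and Rounding

The vector $(I-A)(\hat g-g)$ is the projection of $\varepsilon$ on $(I-A)W$. By (4.1), the map $\varepsilon\mapsto\hat g-g$ is therefore linear with operator norm at most $1/\kappa$, and

$$\mathbb E\|\hat g-g\|^2\le\frac p{\kappa^2n}.\tag{4.3}$$

**Lemma 4.2.** *Let $\pi^*(x,\cdot)$ be the distribution of the random rounding of $\theta_x$. With probability at least $1-n^{-2}$, $\pi^*$ is feasible for (4.2).*

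*Proof.* The vector $e=Y'-\theta=\varepsilon-(\hat g-g)$ is the image of $\varepsilon$ under a fixed linear map of norm at most $2/\kappa$. By (2.2), for any fixed $v$,

$$\mathbb P(|v^\top e|>\rho|v|)\le2\exp(-\rho^2\kappa^2/8)\le\frac1{4n^3}.$$

Apply this to the level indicators, to the $h_i$, and to the functions $v_{c,z}(x)=\pi^*(x,z)\mathbb 1(x\in S_c)$. At most $2n$ of the last kind are non-zero, so there are at most $4n$ vectors in all. Suppose that each satisfies $|v^\top e|\le\rho|v|$.

The indicators give $|y_x-\theta_x|\le\rho/\sqrt{n_x}$, which implies (a). Since $|v_{c,z}|^2\le M_{c,z}$ and rounding moves an effect by at most $1/K$, we have $|D_{c,z}|\le\rho\sqrt{M_{c,z}}+M_{c,z}/K$. This implies (b). Finally $\bar\pi^*=\theta$, and $|\langle h_i,e\rangle|\le\rho/\sqrt n$ gives (c). $\square$

In the next two lemmas the data are fixed, $\pi$ is any feasible point, and $\mathbb E_\pi$ averages over step 2. Let $\Lambda$ be the lumping returned and $\Pi$ the projection on $V_\Lambda$.

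**Lemma 4.3.**

$$\big(\mathbb E_\pi\|\Pi Y'-\beta\|^2\big)^{1/2}\le\frac{C\log2n}{\kappa\,n^{1/3}}+\sqrt{\frac qn}.$$

*Proof.* Call the sets $\{x\in S_c:\beta_x=z\}$ *cells*, and let $\Pi_0$ average within cells. Each lump is a union of cells, and $\beta'\in V_\Lambda$. Hence

$$\|\Pi Y'-\beta\|\le\|\Pi(y-\beta)\|+\|\Pi\beta-\beta\|\le\|\Pi_0(y-\beta)\|+\sqrt{q/n}.$$

Let $u(x,z)$ be $y_x-z$ truncated to $[-\rho/\sqrt{n_x},\rho/\sqrt{n_x}]$. By (a), truncation changes it by at most $1/K$ whenever $\pi(x,z)>0$. For the cell $(c,z)$, put $\hat M=\sum n_x$ and $\hat U=\sum n_xu(x,z)$, with sums over its levels. Reading $0/0$ as $0$, we have

$$\|\Pi_0(y-\beta)\|\le\frac1K+\Big(\frac1n\sum_{c,z}\frac{\hat U^2}{\hat M}\Big)^{1/2}.\tag{4.4}$$

Fix a cell with $M=M_{c,z}=\mathbb E_\pi\hat M>0$, and let $U=\mathbb E_\pi\hat U$. We claim that

$$|U|\le3\rho\sqrt M+2M/K.$$

For $M\ge1$, use (b) with $s=\lceil\sqrt M\rceil$, together with $|U-D_{c,z}|\le M/K$. For $M<1$, use $|U|\le\rho M$.

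By independence, $\operatorname{Var}\hat U\le\rho^2M$ and $\operatorname{Var}\hat M\le2cM$. The event $\hat M\ge M/2$ therefore contributes at most $2U^2/M+2\rho^2$ to the mean of $\hat U^2/\hat M$. By Chebyshev's inequality its complement has probability at most $8c/M$. On the complement, $\hat U^2/\hat M\le\hat M\rho^2/c\le M\rho^2/(2c)$. Thus

$$\mathbb E_\pi\frac{\hat U^2}{\hat M}\le\frac{2U^2}M+6\rho^2\le42\rho^2+\frac{16M}{K^2}.$$

There are at most $(K+1)\log_2(2n)$ cells, and their values of $M$ sum to $n$. Substituting in (4.4) proves the lemma. $\square$

### 4.3 Context

It remains to show that refitting the context together with the lumps changes little.

**Lemma 4.4.**

$$\big(\mathbb E_\pi\|Z-\hat g-\Pi Y'\|^2\big)^{1/2}\le\frac1\kappa\left(\big(\mathbb E_\pi\|\Pi Y'-\beta\|^2\big)^{1/2}+6\rho\sqrt{\frac pn}+\frac2K\right).$$

*Proof.* Let $r=Y'-\Pi Y'$, and let $P$ be the projection on $W$. The space $V_\Lambda+W$ is the orthogonal sum of $V_\Lambda$ and $(I-\Pi)W$. So $Z-\hat g-\Pi Y'$ is the projection of $r$ on $(I-\Pi)W$. For $h\in W$,

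$$\langle r,(I-\Pi)h\rangle=\langle r,h\rangle\le\|Pr\|\,\|h\|,\qquad\|(I-\Pi)h\|\ge\|(I-A)h\|\ge\kappa\|h\|.$$

That projection therefore has norm at most $\|Pr\|/\kappa$. Moreover,

$$\|Pr\|\le\|P(Y'-\bar\pi)\|+\|P(\bar\pi-\beta)\|+\|\beta-\Pi Y'\|.$$

By (c), the first term is at most $4\rho\sqrt{p/n}$.

For the second, let $\mathbb 1_x$ be the indicator of level $x$. The vectors $\mathbb 1_x/\sqrt{n_x}$ are orthonormal in the Euclidean norm, so $\sum_x\|P\mathbb 1_x\|^2/n_x\le p/n$. Also $\sum_x\|P\mathbb 1_x\|^2\le1$. By (a), $\operatorname{Var}\beta_x\le2\rho^2/n_x+2/K^2$. Hence

$$\mathbb E_\pi\|P(\bar\pi-\beta)\|^2=\sum_x\operatorname{Var}(\beta_x)\|P\mathbb 1_x\|^2\le\frac{2\rho^2p}n+\frac2{K^2}.\qquad\square$$

*Proof of theorem 4.1.* Program (4.2) minimises a convex quadratic under polynomially many rational linear constraints. Such programs can be solved exactly in polynomial time [KTK80]. Drawing from rational distributions takes expected polynomial time. The claims about the lumps follow from lemma 2.2.

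Suppose that $\pi^*$ is feasible. The distributions on $G^L$ with feasible marginals form a convex set. On this set the objective of (4.2) is the functional $\Phi$ centred at $b$, so the distribution used in step 2 minimises $\Phi$. Let $\beta^*$ be an independent random rounding of $\theta$, and put $v=\mathbb E\|\beta^*-\theta\|^2\le1/(4K^2)$. Since $\mathbb E\beta^*=\theta$, lemma 2.4 gives

$$\mathbb E_\pi\|\beta-\theta\|^2+v\le2\|b-\theta\|^2+2v.$$

As $\|b-\theta\|\le\|f-\mu\|+\|\hat g-g\|$, it follows that

$$\big(\mathbb E_\pi\|\beta-\theta\|^2\big)^{1/2}\le\sqrt2\,\|f-\mu\|+\sqrt2\,\|\hat g-g\|+\frac1{2K}.\tag{4.5}$$

Now write

$$Z-\mu=(\beta-\theta)+(\hat g-g)+(\Pi Y'-\beta)+(Z-\hat g-\Pi Y').$$

On the event that $\pi^*$ is feasible, the four terms are bounded in root mean square by (4.5), (4.3), lemma 4.3 and lemma 4.4. Their sum is at most the stated bound.

On the remaining event, $Z$ is still the projection of $Y$ on a space containing $W$ and the constants, so $\|Z-\mu\|^2\le\frac14+\|\varepsilon\|^2$. By lemma 4.2 and the Cauchy–Schwarz inequality, this event contributes at most $5/n$ to $R(Z)^2$. $\square$

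## 5 The Out-of-Sample Problem

Now let $(X_j,Y_j)$ be independent and identically distributed in $L\times[0,1]$, with no context. Put $w_x=\mathbb P(X=x)$ and $\theta_x=\mathbb E(Y\mid X=x)$. The out-of-sample risk of an estimator of $\theta$ is given by

$$R_{\rm out}(f)^2=\mathbb E\sum_xw_x(f_x-\theta_x)^2.$$

A lumping must also place the unobserved levels, which receive the fitted value of their lump.

### 5.1 Known Frequencies

**Theorem 5.1.** *If $w$ is known, then for every pilot $f$ there is a lumping rule that meets the threshold $q$ and satisfies*

$$R_{\rm out}(Z)\le\sqrt2\,R_{\rm out}(f)+C\big(n^{-1/3}+\sqrt{q/n}\big).$$

*Proof.* Discard the levels with $w_x=0$. Apply lemma 3.2 in the norm weighted by $w$, to all lumpings that meet the threshold. It suffices to show that the smallest squared error among them has mean at most $C(n^{-2/3}+q/n)$.

Put $\tau=(2q+16\log2n)/n$. All errors are at most one, so we may assume $\tau\le1$. Round $\theta$ to the nearest point of $G$ and apply lemma 2.2 with weights $w$. This gives a fixed lumping with at most $K+1$ lumps, each of probability at least $\tau$.

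Except with probability $(K+1)/(2n)^2$, every lump $B$ receives at least $nw(B)/2\ge q$ observations. Given such counts, its fitted value is unbiased for the weighted mean of $\theta$ on $B$, with variance at most $1/(2nw(B))$. The expected squared error is then at most $(1/K+\sqrt\tau)^2+(K+1)/(2n)$. $\square$

### 5.2 Unknown Frequencies

Without $w$, the rule cannot evaluate the norm in which it is judged. This changes the answer.

**Theorem 5.2.** *Let $n\ge2$, let $f$ be any estimator based on $n-1$ observations, and put*

$$r=\min\{1,\ R_{\rm out}(f)^2+n^{-2/3}\log^2(2n)+q/n\}.$$

*There is a lumping rule that meets the threshold $q$, uses no knowledge of the distribution, and satisfies $R_{\rm out}(Z)^2\le Cr\log(2/r)$. It needs $n$ runs of $f$ and expected polynomial time.*

*Proof.* Let $f^{(j)}$ be computed without observation $j$. The vector with entries $f^{(j)}(X_j)$ has mean squared distance $R_{\rm out}(f)^2$ from $\mu=(\theta_{X_j})_j$. Run algorithm 4.1 on the observed levels with this pilot. Theorem 4.1, applied conditionally on the design, gives $\mathbb E\|Z-\mu\|^2\le Cr$. Add each unobserved level $x$ to a lump whose fitted value is nearest to $f^{(1)}(x)$.

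*Observed levels.* Put $t=8\log(2/r)>2$. An observed level has $w_x\le tn_x/n$ unless $1\le n_x<nw_x/t$. That exception requires $nw_x>t$ and $n_x<nw_x/2$, so it has probability at most $e^{-t/8}=r/2$. The observed levels therefore contribute at most $Ctr+r/2$.

*Unobserved levels.* Let $\delta(a)$ be the distance from $a$ to the set of fitted values. This function is 1-Lipschitz, so an unobserved level satisfies

$$|Z_x-\theta_x|\le2|f^{(1)}(x)-\theta_x|+\delta(\theta_x).$$

It remains to show that $\mathbb E\sum_xw_x\delta(\theta_x)^2\le Cr$.

Cut $[0,1]$ into $K$ equal intervals. Let $B_i$ be the set of levels with effect in the $i$th interval, and let $\hat w(B_i)$ be its sample frequency. If $\hat w(B_i)\ge w(B_i)/2>0$, then

$$\sum_{x\in B_i}w_x\delta(\theta_x)^2\le2w(B_i)\Big(\min_{x\in B_i}\delta(\theta_x)^2+\frac1{K^2}\Big)\le4\sum_{x\in B_i}\frac{n_x}n(Z_x-\theta_x)^2+\frac{2w(B_i)}{K^2}.$$

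These terms sum to at most $4\|Z-\mu\|^2+2/K^2$. The other intervals contribute at most $\sum_iw(B_i)e^{-nw(B_i)/8}\le3K/n$ in expectation. $\square$

The logarithm is necessary.

**Theorem 5.3.** *Fix $\lambda\ge1$. There are families $\mathcal F_n$ of distributions with binary outcomes, and an estimator $f$ based on $n-1$ observations, such that $R_{\rm out}(f)^2\to e^{-\lambda}/32$ uniformly over $\mathcal F_n$, while every sequence of lumping rules has*

$$\liminf_{n\to\infty}\ \max_{\mathcal F_n}R_{\rm out}(Z)^2\ge\lambda e^{-\lambda}/512.$$

*Proof.* Take $|L|=n^4$ and $m=\lfloor n/(8\lambda)\rfloor$. The family is indexed by the sets $H\subset L$ of size $m$. Each level of $H$ has probability $1/(8m)$ and a fair coin as outcome. The other levels share probability $7/8$ equally and have outcome zero.

Let $f$ be $\frac12$ on the levels it has seen and $0$ elsewhere. Then

$$R_{\rm out}(f)^2=\tfrac1{32}\big(1-\tfrac1{8m}\big)^{n-1}+o(1)\to e^{-\lambda}/32.$$

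Choose $H$ uniformly at random. Let $S$ be the set of levels observed exactly once, with outcome zero. The fraction of ones tends to $1/16$, and with probability tending to one no level outside $H$ is repeated. So the event $E$ that there are at most $n/12$ ones and $|S|\ge2n/3$ has probability tending to one.

On $E$, the lumps with fitted value above $\frac14$ contain at most $n/3$ observations in total. At least half of $S$ therefore receives a value of at most $\frac14$. Each such level that lies in $H$ adds at least $\frac1{16}\cdot\frac1{8m}$ to the squared error. Given the data, all levels of $S$ are equally likely to lie in $H$, by symmetry. The average of $R_{\rm out}(Z)^2$ over $H$ is thus at least

$$\frac1{256}\,\mathbb E\Big(\frac{|S\cap H|}m\,\mathbb 1_E\Big).$$

Since $|S\cap H|/m\le1$ and its mean tends to $\lambda e^{-\lambda}/2$, the result follows. $\square$

## 6 Model Improvement

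We return to fixed design, with one covariate, independent binary outcomes and no context. A simple pilot, in the spirit of Robbins [Rob56], turns algorithm 4.1 into a fully specified method.

Set aside the last observation of each level. Let the *type* $v_x$ consist of $n_x$ and the number of ones among the other $n_x-1$ observations. Following the competitive viewpoint of [OS15], define

$$B^2=\mathbb E\min_\psi\sum_x\frac{n_x}n(\psi(v_x)-\theta_x)^2,$$

where $\psi$ ranges over all real functions of the type. Consider any estimator that uses only the list of types and commutes with relabelling the levels. Given that list, it has the same conditional mean on levels of equal type. By Jensen's inequality its risk is at least $B$, even if it was designed with knowledge of the multiset of effects.

If $n_x>n^{1/4}$, let $f_x$ be the mean of level $x$. Otherwise, let $f_x$ be the mean of the set-aside outcomes of all levels of type $v_x$.

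**Corollary 6.1.** *With this pilot, algorithm 4.1 satisfies $R(Z)\le\sqrt2\,B+C(n^{-1/8}+\sqrt{q/n})$ for all counts and effects.*

*Proof.* Condition on the types. Suppose a type with count $c\le n^{1/4}$ is shared by $k$ levels. The pilot is unbiased for their average effect, with variance at most $1/(4k)$. On these levels its expected squared error exceeds that of the best $\psi$ by at most $c/(4n)$. There are at most $c$ types with count $c$, so the total excess is at most $n^{-1/4}/4$.

There are at most $n^{3/4}$ larger levels, and each contributes at most $1/(4n)$ to $R(f)^2$. Hence $R(f)^2\le B^2+n^{-1/4}/2$, and theorem 4.1 applies. $\square$

No choice of threshold gives the entropy-based criteria such a guarantee.

**Lemma 6.2.** *Let $n=3N$ with $N$ even. Take $N$ levels with one observation and effect $\frac12$. Take $N$ levels with two observations and effects $0$ or $1$, chosen by fair coins. Then $B=0$ for every choice of effects. However, for large $n$ and every $q$, each of the following has $R(Z)^2\ge1/54$ on average over the coins:*

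1. *maximising the empirical mutual information with the outcome under the threshold $q$;*
2. *maximising the empirical entropy under the threshold $q$, with ties broken independently of the outcomes.*

*Proof.* The type determines the effect, so $B=0$.

For the first rule, note that the fraction of observations with each of the three effects tends to $\frac13$ in probability. In particular, with probability tending to one, each outcome occurs at least $N$ times. If $q\le N$, lumping by outcome is then allowed and leaves no conditional entropy. So every maximiser has $Z=Y$, with squared error $\frac1{12}$. If $q>N$, there are at most two lumps. Two of the values $0,\frac12,1$ then share a nearest fitted value, which costs at least $\frac1{24}-o(1)$.

For the second rule, $q=1$ gives $Z=Y$. For $q=2$, every maximiser has all lumps of size two. It pairs the single observations, with mean squared error $\frac1{24}$. For $q\ge3$, a level $x$ with two observations lies in a lump of some size $s\ge3$. Then $Z_x-\theta_x$ equals $-(1-2/s)\theta_x$ plus a term independent of $\theta_x$, so its mean square is at least $\frac1{36}$. These levels have total weight $\frac23$. $\square$

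## 7 Conclusion

In fixed-design additive regression with bounded effects and noise variance, reporting a lumped least-squares model costs at most a factor two in mean squared error, up to a remainder independent of the number of levels. Two binary observations per level already force that factor. For one lumped covariate with sub-Gaussian noise, it is attained in polynomial time, also in the presence of continuous regressors that vary within levels. Out of sample, for one covariate with unknown frequencies, the worst-case price is logarithmic.

Two questions remain. Our rule for lumping several covariates jointly takes exponential time, and we do not know whether the constant two can be reached efficiently in that case. We also do not give an efficient rule under general preference constraints, where lemma 3.2 provides only existence.
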